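# A NONRESONANCE CRITERION FOR TRIPLE HIERARCHICAL VARIATIONAL INEQUALITIES WITH A LOCAL ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hybrid steepest-descent viscosity method of Ceng, Ansari, Petruşel and Yao for triple hierarchical variational inequalities in a Hilbert space of dimension at least two. Suppose that the middle-level steps tend to zero, dominate the upper-level steps, and are monotone or satisfy a weaker variation condition. For such parameters we give necessary and sufficient conditions for strong convergence on all problems whose nonexpansive mapping has a Hölder error bound of a given order near the solution. The iterates are not assumed to be bounded, and no variation condition is imposed on the upper-level, Mann or viscosity parameters. These conditions are replaced by a nonresonance condition, which is tested on rotations of the plane. For two levels no error bound is needed. In particular, Halpern's iteration converges to the fixed point nearest to the anchor for all nonexpansive mappings with a fixed point if and only if it does so for plane rotations.

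**Key Words and Phrases:** Triple hierarchical variational inequalities, hybrid steepest-descent method, Halpern iteration, error bounds, nonlinear ergodic theory, strong convergence.

**2020 Mathematics Subject Classification:** 49J40, 47H09, 47H25, 47J25.

## 1. Introduction and formulations

Throughout, $H$ is a real Hilbert space. For a nonempty closed convex set $D\subset H$, we write $P_D$ for the metric projection and $d(x,D)$ for the distance, and we put
$$\mathrm{VI}(D,A):=\{x\in D:\langle Ax,y-x\rangle\ge0,\ \forall y\in D\}.$$
The following problem goes back to Iiduka [10, 11].

**Problem 1.1.** *Let $A_1,A_2,T:H\to H$ and $\alpha,\eta,\kappa>0$ satisfy, for all $x,y\in H$:*

- (A1) $\langle A_1x-A_1y,x-y\rangle\ge\alpha\|A_1x-A_1y\|^2$;
- (A2) $\langle A_2x-A_2y,x-y\rangle\ge\eta\|x-y\|^2$, *and $A_2$ is $\kappa$-Lipschitzian;*
- (A3) $\|Tx-Ty\|\le\|x-y\|$, *and* $F:=\mathrm{Fix}(T)\ne\emptyset$;
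- (A4) $\Omega:=\mathrm{VI}(F,A_1)\ne\emptyset$.

*Find the unique point $x^*$ of* $\mathrm{VI}(\Omega,A_2)$.

Building on the methods of Yamada [20] and Iiduka, Ceng, Ansari, Petruşel and Yao [6] studied the iteration
$$y_n=\beta_nx_n+\gamma_nf(x_n)+b_nT(x_n-\lambda_nA_1x_n),\qquad x_{n+1}=y_n-a_nA_2y_n. \tag{1.1}$$
Here $f$ is a contraction, $b_n:=1-\beta_n-\gamma_n$, and $a_n$ is the product $\alpha_n\mu_n$ of [6]. Their main result [6, Theorem 3.1] gives $x_n\to x^*$. It assumes that $\{y_n\}$ is bounded, that $d(x,F)\le K\|x-Tx\|$ on all of $H$, and that seven conditions on the parameters hold. Three of the seven restrict the differences of consecutive parameters.

A closely related scheme is due to Maingé and Moudafi [14], and Hölder error bounds were used for similar schemes in [7, 13]. The recent papers [3, 15] treat other algorithms for hierarchical problems, under conditions of Attouch–Czarnecki type. The convergence theorems in these works give sufficient conditions on the parameters.

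The difficulty of finding exact conditions is already present when $A_1=0$, $A_2x=x-u$ and $\beta_n=\gamma_n=0$. Then (1.1) is Halpern's iteration. Halpern [9] showed that $a_n\to0$ and $\sum a_n=\infty$ are necessary. They are sufficient for averaged mappings [8, 16], but not in general (see [17]). Wittmann [18] obtained convergence by adding $\sum|a_{n+1}-a_n|<\infty$, and Xu [19] by adding $a_n/a_{n+1}\to1$. We know of no earlier characterization for general nonexpansive mappings, even in this special case.

To state our result, call a finite set $W$ of consecutive indices a *window* if $\sum_{n\in W}a_n\le1$. We write $W\to\infty$ for $\min W\to\infty$. A nonnegative sequence $\{e_n\}$ is *negligible* if $\sum_{n\in W}e_n\to0$ as $W\to\infty$. For example, summable sequences and sequences that are $o(a_n)$ are negligible. Conditions of this form are familiar from stochastic approximation [12].

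Fix $\theta\in(0,1]$. We use an error bound only near the solution:

- $(E_\theta)$ there are $K,r>0$ such that $d(x,F)\le K\|x-Tx\|^\theta$ whenever $\|x-x^*\|\le r$.

Our standing assumption on the parameters is:

- (S) $\lambda_n\to0$, $a_n=o(b_n\lambda_n)$, and $\{|\lambda_{n+1}^\theta-\lambda_n^\theta|\}$ is negligible.

The last requirement holds for every nonincreasing $\{\lambda_n\}$. We prove that, under (S) and for $\dim H\ge2$, the iteration (1.1) converges strongly to $x^*$ on all problems satisfying $(E_\theta)$ **if and only if** the following hold:

- (C1) $\sum_{n=0}^\infty a_n=\infty$;
- (C2) $\{\gamma_n\}$ and $\{b_n\lambda_n^{1+\theta}\}$ are negligible;
- (C3) for every $\zeta\ne1$ on the unit circle $\mathbb T$,
$$\sum_{k\in W}a_k\prod_{l\in W,\ l>k}(1-b_l+b_l\zeta)\to0\quad\text{as }W\to\infty.$$

We call (C3) the *nonresonance condition*. For $b_n\equiv1$ it says that $\sum_{n\in W}a_n\zeta^n\to0$. The criterion contains the convergence assertion of [6, Theorem 3.1]. It also admits step sizes whose relative oscillation does not tend to zero. We do not classify the parameters that violate (S).

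The proof uses the averaging technique of nonlinear ergodic theory, due to Baillon [1], Brézis and Browder [4] and Bruck [5]. It also uses the spectral argument for weighted means of unitary operators (see Blum and Eisenberg [2]). The main new step is Lemma 2.4, which makes the spectral argument work for nonlinear orbits with varying initial points.

## 2. Preliminaries

The following facts are standard.

**Proposition 2.1.** *Assume (A1) and (A2), and let $b\in[0,1]$.*

(a) *$I-\lambda A_1$ is nonexpansive for $0\le\lambda\le2\alpha$.*

(b) *$I-aA_2$ is $(1-\eta a/2)$-Lipschitzian for $0\le a\le\eta/\kappa^2$.*

(c) *If $S$ is nonexpansive and $x^+=(1-b)x+bSx$, then $\|x^+-Sx^+\|\le\|x-Sx\|$.*

(d) $\|(1-b)x+by\|^2=(1-b)\|x\|^2+b\|y\|^2-b(1-b)\|x-y\|^2$.

**Lemma 2.1** (Herglotz's theorem). *If the real matrix $(G(|i-k|))_{i,k\ge0}$ is positive semidefinite, then there is a finite positive measure $\sigma$ on $\mathbb T$ with $G(|k|)=\int\zeta^k\,d\sigma$ for all $k\in\mathbb Z$.*

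For the rest of this section we fix the data of Problem 1.1. We assume either that $(E_\theta)$ holds or that $A_1=0$; in the second case $r>0$ is arbitrary. After a translation, $x^*=0$. Put $v:=A_1(0)$ and $g:=A_2(0)$. Then
$$\langle v,x\rangle\ge-\|v\|\,d(x,F)\quad(x\in H),\qquad \langle g,z\rangle\ge0\quad(z\in\Omega). \tag{2.1}$$

**Definition 2.1.** An *array* is a sequence, indexed by $j$, of finite and possibly empty lists $(a_n,b_n,\lambda_n)_{0\le n<N}$ with $a_n,\lambda_n>0$ and $0<b_n\le1$. We suppress the dependence on $j$, and put
$$h_n:=b_n\lambda_n,\qquad T_n:=T(I-\lambda_nA_1).$$

(a) The array is *regular* if $\sum a_n\le1$ and, as $j\to\infty$,
$$\max\lambda_n\to0,\quad \max\frac{a_n}{h_n}\to0,\quad \sum_{n<N-1}|\lambda_{n+1}^\theta-\lambda_n^\theta|\to0,\quad \sum h_n\lambda_n^\theta\to0.$$
The last condition is omitted when $A_1=0$.

(b) A *free orbit* consists, for each $j$, of points $u_0,\dots,u_N$ such that
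$$u_{n+1}=(1-b_n)u_n+b_nT_nu_n,\qquad \limsup_{j\to\infty}\|u_0\|<r.$$

Below, $j$ is large. The symbol $o(1)$ refers to $j\to\infty$ and is uniform over positions in the list. Constants $C$ depend only on the data and on $K,r,\theta$. A regular array also satisfies $\sum|\lambda_{n+1}-\lambda_n|\to0$.

The solution need not be a fixed point of $T_n$. The next lemma provides a substitute for it.

**Lemma 2.2.** *Consider a regular array. Let $c\in\{0,1\}$ and $T_n^cx:=T(x-\lambda_n(A_1x+cv))$. There are points $p_0=0,p_1,\dots,p_N$ with*
$$p_{n+1}=(1-b_n)p_n+b_nT_n^cp_n+e_n$$
*such that*
$$\max\|p_n\|\to0,\qquad \sum\|e_n\|\to0,\qquad \sum h_n\big(d(p_n,F)+\|A_1p_n-v\|^2\big)\to0.$$

*Proof.* If $A_1=0$, take $p_n=0$. Otherwise define cut points as follows. Put $k_0=0$, and let $k_{s+1}$ be the first index $k$ with $k_s<k<N$, if there is one, for which
$$\sum_{n=k_s}^{k-1}|\lambda_{n+1}-\lambda_n|>\tfrac12\lambda_{k_s}.$$
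Put $\tilde p_{n+1}:=(1-b_n)p_n+b_nT_n^cp_n$. Let $p_{n+1}:=P_F\tilde p_{n+1}$ if $n+1$ is a cut point, and $p_{n+1}:=\tilde p_{n+1}$ otherwise.

Suppose that $\|p_l\|\le r$ for all $l\le n$, and let $k\le n$ be the last cut point. Then $\lambda_k/2\le\lambda_n\le3\lambda_k/2$. Since $p_k\in F$, we have $\|p_k-T_k^cp_k\|\le C\lambda_k$. By Proposition 2.1(c),
$$\|p_n-T_n^cp_n\|\le C\lambda_k+C\sum_{l=k}^{n-1}|\lambda_{l+1}-\lambda_l|\le C\lambda_k.$$
Hence $\|p_n-Tp_n\|\le C\lambda_n$, and $(E_\theta)$ gives
$$d(p_n,F)\le C\lambda_n^\theta,\qquad d(\tilde p_{n+1},F)\le C\lambda_k^\theta. \tag{2.2}$$
Using $0\in F$, (A1) and (2.1), we obtain
$$\begin{aligned}\|p_{n+1}\|^2\le\|\tilde p_{n+1}\|^2&\le\|p_n\|^2-2h_n\langle A_1p_n+cv,p_n\rangle+Ch_n\lambda_n\\&\le\|p_n\|^2-2\alpha h_n\|A_1p_n-v\|^2+Ch_n\lambda_n^\theta.\end{aligned}$$
Since $\sum h_n\lambda_n^\theta\to0$, induction shows that $\|p_n\|\le r$ throughout the list. Summation and (2.2) then give the first and third assertions.

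For the second assertion, we claim that
$$\lambda_{k_s}^\theta\le C\sum_{n=k_s}^{k_{s+1}-1}|\lambda_{n+1}^\theta-\lambda_n^\theta|.$$
If $\lambda_{k_{s+1}}>2\lambda_{k_s}$, the sum is at least $(2^\theta-1)\lambda_{k_s}^\theta$. Otherwise its terms are at least $\theta(2\lambda_{k_s})^{\theta-1}|\lambda_{n+1}-\lambda_n|$, and the claim follows from the definition of $k_{s+1}$. By (2.2), $\sum\|e_n\|\le C\sum|\lambda_{n+1}^\theta-\lambda_n^\theta|\to0$. □

**Lemma 2.3.** *For a free orbit of a regular array and $0\le k\le l\le N$, we have:*

(a) $\|u_l\|\le\|u_k\|+o(1)$; *in particular, $\|u_l\|\le r$;*

(b) $\sum h_n\|A_1u_n-v\|^2\le C$;

(c) $2\big|\sum_{n=k}^{l-1}h_n\langle v,u_n\rangle\big|\le\|u_k\|^2-\|u_l\|^2+o(1)$;

(d) $\|u_l-Tu_l\|\le CV_l^{-1/2}+o(1)$ *whenever* $V_l:=\sum_{n<l}b_n(1-b_n)>0$.

*Proof.* Take $p_n$ from Lemma 2.2. For $c=0$ we have $\|u_{n+1}-p_{n+1}\|\le\|u_n-p_n\|+\|e_n\|$, which proves (a).

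For either value of $c$, put $D_n:=(u_n-T_nu_n)-(p_n-T_n^cp_n)$. Proposition 2.1(d), (A1) and (2.1) give
$$\begin{aligned}\|u_{n+1}-p_{n+1}\|^2\le{}&\|u_n-p_n\|^2-2\alpha h_n\|A_1u_n-A_1p_n\|^2\\&-b_n(1-b_n)\|D_n\|^2+2ch_n\langle v,u_n\rangle+\varepsilon_n,\end{aligned} \tag{2.3}$$
where
$$\varepsilon_n:=2\|v\|h_nd(p_n,F)+h_n\lambda_n\|A_1u_n-A_1p_n-cv\|^2+C\|e_n\|,\qquad\sum\varepsilon_n\to0.$$

Summing (2.3) with $c=0$ proves (b). It also shows that $\|D_n\|^2\le C/V_l$ for some $n<l$. For this $n$ we have $\|u_n-T_nu_n\|\le CV_l^{-1/2}+o(1)$. By Proposition 2.1(c), the later growth of this residual is at most $C\sum|\lambda_{i+1}-\lambda_i|=o(1)$. This proves (d).

Summing (2.3) with $c=1$ gives the bound in (c) for $-2\sum h_n\langle v,u_n\rangle$. For the opposite sign, let $z\in F$ satisfy $A_1z=v$ and $\langle v,z\rangle=0$. The monotonicity of $A_1$ gives
$$\|u_{n+1}-z\|^2\le\|u_n-z\|^2-2h_n\langle v,u_n\rangle+h_n\lambda_n\|A_1u_n\|^2. \tag{2.4}$$
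Take $z=0$ and sum. □

**Lemma 2.4.** *Consider a free orbit of a regular array, and assume one of the following:*

(A) *$b_n\equiv1$, and $\max_l\big|\sum_{n<l}a_n\zeta^n\big|\to0$ for every $\zeta\in\mathbb T\setminus\{1\}$;*

(B) $\max_n\|u_n-Tu_n\|\to0$.

*Then*
$$\liminf_{j\to\infty}\sum_{n<N}a_n\langle g,u_{n+1}\rangle\ge0. \tag{2.5}$$

*Proof.* Suppose that the sums tend to a negative number along a subsequence. Along it, $\sum a_n$ stays away from zero.

Put $\tau_n:=\sum_{k<n}h_k$. The sum of the $a_n$ for which $\tau_n$ lies in a given interval of length $2$ is at most $3\max(a_n/h_n)=o(1)$. Define weights $w_n$ with sum $1$, proportional to $a_n$ when $\tau_n\le\tau_N-2$ and zero otherwise. Then $\max(w_n/h_n)\to0$. Write $\mathbb Eq_n:=\sum_nw_nq_n$. By (2.1), we reach a contradiction once we show that $\mathbb Eu_{n+1}$ has a weak cluster point in $\Omega$.

For $0<s\le1$, let $J_n(s):=\{l\ge n:\tau_l\le\tau_n+s\}$. Fix $i$ and $s$, and let $j$ be large. If $w_n>0$, then $n+i\in J_n(s)$, and $l+i<N$ for all $l\in J_n(1)$. Thus all shifts used below are defined.

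Call a bounded real family $q_n$ *almost nonincreasing* if $q_l\le q_k+o(1)$ for $k\le l$. Such a family satisfies
$$\mathbb E\max_{l\in J_n(1)}|q_l-q_n|\to0. \tag{2.6}$$
Indeed, $q_n$ differs by $o(1)$ from $\tilde q_n:=\min_{k\le n}q_k$. For $\tilde q$, the left side is at most
$$\sum_l(\tilde q_l-\tilde q_{l+1})\sum_{n:\,l\in J_n(1)}w_n=o(1).$$

The family $\|u_n\|$ is almost nonincreasing by Lemma 2.3(a). So is $\|u_n-u_{n+i}\|$ for each fixed $i$: in case (A) its increments are at most $C|\lambda_n-\lambda_{n+i}|$, and in case (B) it is $o(1)$. In both cases,
$$u_{n+1}=Tu_n+o(1). \tag{2.7}$$
The rest of the proof has three steps.

(I) *We construct a point $\hat u\in F$.*

Pass to a diagonal subsequence along which $\mathbb Eu_{n+i}\rightharpoonup\bar u_i$ and $\mathbb E\langle u_{n+i},u_{n+k}\rangle$ converges, for all $i,k\ge0$. By (2.6) and polarization, the latter limit depends only on $|i-k|$. Let $\sigma$ be the corresponding measure from Lemma 2.1. For every finitely supported real sequence $(c_i)$,
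$$\Big\|\sum c_i\bar u_i\Big\|^2\le\lim_j\mathbb E\Big\|\sum c_iu_{n+i}\Big\|^2=\int\Big|\sum c_i\zeta^i\Big|^2d\sigma.$$
The means $L^{-1}\sum_{i<L}\zeta^i$ converge in $L^2(\sigma)$ to the indicator of $\{1\}$. Hence $L^{-1}\sum_{i<L}\bar u_i$ converges in norm to a point $\hat u$, and
$$\Big\|\sum c_i(\bar u_i-\hat u)\Big\|^2\le\int_{\mathbb T\setminus\{1\}}\Big|\sum c_i\zeta^i\Big|^2d\sigma. \tag{2.8}$$

Put $\Psi_i(y):=\|y\|^2-2\langle\bar u_i,y\rangle$. For fixed $y$, (2.7) gives $\|u_{n+i+1}-Ty\|^2\le\|u_{n+i}-y\|^2+o(1)$. Since $\lim_j\mathbb E\|u_{n+i}\|^2$ does not depend on $i$, we obtain
$$\Psi_{i+1}(Ty)\le\Psi_i(y),\qquad\forall y\in H,\ i\ge0. \tag{2.9}$$
Cesàro averaging in $i$ yields $\|Ty-\hat u\|\le\|y-\hat u\|$. Taking $y=\hat u$ shows that $\hat u\in F$.

(II) *We prove that, for all $i,k\ge0$ and $L\ge1$,*
$$A_1\bar u_i=A_1\hat u=v,\qquad\Big|\sum_{l=k}^{k+L-1}\langle v,\bar u_l\rangle\Big|\le CL^{1-\theta}. \tag{2.10}$$

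This is trivial if $A_1=0$, so assume $(E_\theta)$. For fixed $i$, Lemma 2.3(b) and $\max(w_n/h_n)\to0$ give $\mathbb E\|A_1u_{n+i}-v\|^2\to0$. To handle the shift by $i$, use $\sum|\lambda_{n+i}-\lambda_n|\to0$ in case (A) and $u_{n+i}=u_n+o(1)$ in case (B). Averaging (A1) therefore gives
$$\langle A_1y-v,y-\bar u_i\rangle\ge\alpha\|A_1y-v\|^2,\qquad\forall y\in H.$$
The same inequality follows with $\hat u$ in place of $\bar u_i$. The choices $y=\bar u_i$ and $y=\hat u$ prove the first part of (2.10).

Now fix $L$ and set
$$m_n:=\frac1L\sum_{i<L}u_{n+i},\qquad Y_n:=\frac1{2L^2}\sum_{i,k<L}\|u_{n+i}-u_{n+k}\|^2,\qquad\omega_n:=\max_{l\in J_n(1)}|Y_l-Y_n|.$$
Then $\mathbb E\omega_n\to0$ by (2.6), and
$$\frac1L\sum_{i<L}\|u_{n+i}-y\|^2=\|m_n-y\|^2+Y_n,\qquad\forall y\in H. \tag{2.11}$$
By (2.7) and (2.11), $\|m_{n+1}-Tm_n\|^2+Y_{n+1}\le Y_n+o(1)$. Also $\|m_{n+1}-m_n\|\le2r/L$ and $\|m_n\|\le r$. Hence
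$$d(m_n,F)\le C\big(L^{-1}+\omega_n^{1/2}\big)^\theta+o(1).$$
Let $z:=P_Fm_n$. Since $\|u_{k+1}-z\|\le\|u_k-z\|+Ch_k$, identity (2.11) gives
$$\|m_l-z\|^2\le\|m_n-z\|^2+\omega_n+Cs+o(1),\qquad l\in J_n(s).$$
Consequently, with $C$ independent of $L$ and $s$,
$$\limsup_j\mathbb E\max_{l\in J_n(s)}\|m_l-m_n\|\le C(L^{-\theta}+\sqrt s). \tag{2.12}$$
Take $l=n+k$ with $k$ fixed, pass to weak limits, and let $s\to0$. We get
$$\Big\|\sum_{i<L}(\bar u_{k+i}-\bar u_i)\Big\|\le CL^{1-\theta}. \tag{2.13}$$

Next fix $s\le1/2$. We have
$$\sum_{l\in J_n(s)}h_l=s+o(1),\qquad\sum_{l\in J_n(s)}h_l(m_l-u_l)=o(1).$$
The second relation follows from summation by parts in case (A), and from $m_l-u_l=o(1)$ in case (B). Moreover, Lemma 2.3(c) and (2.6) give $\mathbb E\sum_{l\in J_n(s)}h_l\langle v,u_l\rangle\to0$. Together with (2.12), these facts yield
$$\Big|\frac1L\sum_{i<L}\langle v,\bar u_i\rangle\Big|\le C(L^{-\theta}+\sqrt s).$$
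Letting $s\to0$ and using (2.13) proves (2.10).

It follows from (2.10) that $\langle v,\hat u\rangle=0$. Thus $\langle A_1\hat u,z-\hat u\rangle=\langle v,z\rangle\ge0$ for all $z\in F$, that is, $\hat u\in\Omega$.

(III) *We prove that $\bar u_1=\hat u$.*

In case (B) all the $\bar u_i$ coincide, so assume (A). By (2.4) with $z=\hat u$ and Lemma 2.3(c), the family
$$Q_n:=\|u_n-\hat u\|^2+\|u_n\|^2$$
is almost nonincreasing. Applying (2.6) to $Q_n$ and to $\|u_n\|^2$ shows that $\langle\bar u_i,\hat u\rangle$ does not depend on $i$. Hence
$$\langle\bar u_1-\hat u,\hat u\rangle=0. \tag{2.14}$$

We claim that, uniformly for $0\le k<l\le N$,
$$\sum_{k<n<l}\lambda_n\langle v,\bar u_{n-k}\rangle=o(1). \tag{2.15}$$
Write $\lambda_n=\int_0^\infty\mathbf 1_{\{\lambda_n>t\}}\,dt$. For each $t$, decompose $\{n:k<n<l,\ \lambda_n>t\}$ into maximal intervals $S$. On each of them use (2.10) and the inequality $|S|^{1-\theta}\le|S|t^\theta+t^{\theta-1}$. An interval starts at $n+1>k+1$ exactly when $\lambda_n\le t<\lambda_{n+1}$. Integration in $t$ therefore bounds the modulus of the sum in (2.15) by
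$$C\Big(\sum\lambda_n^{1+\theta}+\max\lambda_n^\theta+\sum|\lambda_{n+1}^\theta-\lambda_n^\theta|\Big).$$
This is $o(1)$ if $A_1\ne0$. If $A_1=0$, the sum in (2.15) is zero.

Inequality (2.9) has no error term, so it can be iterated along the entire list. Since $A_1\bar u_i=v$ and $A_1$ is monotone,
$$\Psi_{i+1}(u_{n+1})\le\Psi_i(u_n-\lambda_nA_1u_n)\le\Psi_i(u_n)-2\lambda_n\langle v,u_n-\bar u_i\rangle+\lambda_n^2\|A_1u_n\|^2.$$
Take $i=n-k$ and sum over $k<n<l$. Lemma 2.3(c) and (2.15) give
$$\Psi_{l-k}(u_l)\le\Psi_1(u_{k+1})+\|u_{k+1}\|^2-\|u_l\|^2+o(1),$$
which can be written as
$$2\langle\bar u_1-\hat u,u_{k+1}\rangle\le Q_{k+1}-Q_l+2\langle\bar u_{l-k}-\hat u,u_l\rangle+o(1). \tag{2.16}$$

Fix $\delta>0$. Using the running minimum of $Q$, partition $\{0,\dots,N-1\}$ into intervals $S$ on each of which $Q_{k+1}$ oscillates by at most $\delta+o(1)$. The number of intervals can be bounded independently of $j$. For each $S$ put $l:=1+\max S$. By (2.8),
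$$\Big\|\sum_{k\in S}w_k(\bar u_{l-k}-\hat u)\Big\|^2\le4\int_{\mathbb T\setminus\{1\}}\max_m\Big|\sum_{k<m}w_k\zeta^k\Big|^2d\sigma.$$
The measure $\sigma$ does not depend on $j$, so the right side tends to zero by (A) and dominated convergence.

Multiply (2.16) by $w_k$, sum over $k\in S$ and over all $S$, and let $j\to\infty$. We get $2\langle\bar u_1-\hat u,\bar u_1\rangle\le\delta$. Since $\delta$ is arbitrary, (2.14) gives $\bar u_1=\hat u\in\Omega$. This is the required contradiction. □

We now allow arbitrary $b_n$.

**Proposition 2.2.** *For a regular array and $\zeta\in\mathbb T$, define $Z_0=0$ and $Z_{n+1}=(1-b_n+b_n\zeta)Z_n+a_n$. If $\max_n|Z_n|\to0$ for every $\zeta\ne1$, then every free orbit satisfies (2.5).*

*Proof.* For an integer $R\ge1$, let $N_R$ be the largest $l\le N$ with $V_l\le R$. We first show that
$$\liminf_j\sum_{n<N_R}a_n\langle g,u_{n+1}\rangle\ge0. \tag{2.17}$$
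Let $\chi_n:=1$ if $b_n\ge1/2$, and $\chi_n:=0$ otherwise. Then $\sum_{n<N_R}|b_n-\chi_n|\le2R$. In particular, the sum of the $a_n$ with $n<N_R$ and $\chi_n=0$ is at most $2R\max(a_n/b_n)=o(1)$.

Fix $\delta>0$. Split $\{0,\dots,N_R-1\}$ into at most $4R/\delta+1$ intervals, each of which is a singleton or satisfies $\sum|b_n-\chi_n|\le\delta$. The singletons contribute $o(1)$ to (2.17). On any other interval, starting at $k$, define
$$u_k':=u_k,\qquad u_{n+1}':=(1-\chi_n)u_n'+\chi_nT_nu_n'.$$
By nonexpansiveness, $\|u_n'-u_n\|\le C\delta$.

Delete the indices with $\chi_n=0$ and replace the remaining $b_n$ by $1$. The resulting array is regular, because the remaining $h_n$ grow by a factor between $1$ and $2$, and the variation of $\lambda_n^\theta$ does not increase. The points $u_n'$ form a free orbit of this array.

To verify (A) for it, put $\nu_n:=\sum_{l=k}^{n-1}\chi_l$. Then
$$a_n\zeta^{-\nu_{n+1}}=\zeta^{-\nu_{n+1}}Z_{n+1}-\zeta^{-\nu_n}Z_n+\zeta^{-\nu_{n+1}}(\chi_n-b_n)(\zeta-1)Z_n.$$
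All partial sums of the left side have modulus at most $(2+4R)\max|Z_n|=o(1)$, and the deleted indices contribute $o(1)$. Thus (A) holds, whichever interval is chosen for each $j$. By Lemma 2.4, the lower limit in (2.17) is at least $-C\delta$. This proves (2.17).

Choose $R=R_j\to\infty$ so slowly that (2.17) remains true. If $N_{R_j}<N$, then $V_l\ge R_j-1/4$ for $l\ge N_{R_j}$. By Lemma 2.3(a) and (d), the remaining part of the orbit is a free orbit satisfying (B). Applying Lemma 2.4 to that part completes the proof. □

## 3. Convergence criteria involving a nonexpansive mapping

The algorithm below is that of [6], without the upper bounds on the step sizes.

**Algorithm 3.1.**

Step 0. Fix a contraction $f:H\to H$, a point $x_0\in H$, and parameters $a_n,\lambda_n>0$ and $\beta_n,\gamma_n\ge0$ with $b_n=1-\beta_n-\gamma_n\ge0$.

Step 1. For $n=0,1,2,\dots$, compute $y_n$ and $x_{n+1}$ by (1.1).

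**Theorem 3.1.** *Assume (A1)–(A4) and $(E_\theta)$. If the parameters satisfy (S) and (C1)–(C3), then every sequence $\{x_n\}$ generated by Algorithm 3.1 converges strongly to $x^*$.*

*Proof.* We keep the normalization $x^*=0$ and allow constants to depend on $f$. By (S), (C2) and (C3), every sequence of windows tending to infinity defines a regular array to which Proposition 2.2 applies.

Write (1.1) as $x_{n+1}=G_nx_n$. For large $n$, the mapping $G_n$ is $(1-\eta a_n/2)$-Lipschitzian. Let $\delta\in(0,1/2]$ be a number to be fixed in step (I). By (C1) and $a_n\to0$, the large indices can be partitioned into windows
$$W_j=\{n_j,\dots,n_{j+1}-1\},\qquad\delta\le\sum_{n\in W_j}a_n\le2\delta.$$
On each window separately, restart the iteration at the solution. That is, put $x_{n_j}':=0$ and $x_{n+1}':=G_nx_n'$, with intermediate points $y_n'$. Let $p_n,e_n$ be given on $W_j$ by Lemma 2.2 with $c=0$.

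(I) *The restarted sequence stays in the ball of radius $r$.*

We have $\|G_np_n-p_{n+1}\|\le C_1(a_n+\gamma_n)+\|e_n\|$, with $C_1$ independent of $\delta$. Hence $\|x_n'\|\le2C_1\delta+o(1)$. Fix $\delta$ so that $2C_1\delta<r$.

(II) *The restarted sequence tends to zero uniformly.*

Let $l_j\in\{n_j,\dots,n_{j+1}\}$ maximize $\|x_n'\|$. Observe that
$$\|x_{n+1}'-(1-b_n)x_n'-b_nT_nx_n'\|\le C(a_n+\gamma_n).$$
Given $\varepsilon>0$, split $\{n_j,\dots,l_j-1\}$ into at most $2/\varepsilon+1$ windows, each with $\sum a_n\le\varepsilon$. On each of them, $x_n'$ is within $C\varepsilon+o(1)$ of the free orbit with the same initial point. Apply Proposition 2.2 and then let $\varepsilon\to0$. This gives
$$\liminf_j\sum_{n=n_j}^{l_j-1}a_n\langle g,x_{n+1}'\rangle\ge0. \tag{3.1}$$

On the other hand, $\|y_n'-p_{n+1}\|\le\|x_n'-p_n\|+C\gamma_n+\|e_n\|$, and
$$\|x_{n+1}'-p_{n+1}\|^2\le\|y_n'-p_{n+1}\|^2-2a_n\langle A_2y_n',x_{n+1}'-p_{n+1}\rangle.$$
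Both $y_n'-x_{n+1}'$ and $p_{n+1}$ are $o(1)$. By the monotonicity of $A_2$, the last inner product is therefore at least $\langle g,x_{n+1}'\rangle-o(1)$. Summation yields
$$\|x_{l_j}'\|^2\le-2\sum_{n=n_j}^{l_j-1}a_n\langle g,x_{n+1}'\rangle+o(1),$$
and (3.1) shows that $\|x_{l_j}'\|\to0$.

(III) *The original sequence converges.*

Compare $x_n$ with $x_n'$, using the Lipschitz constants of $G_n$. We obtain
$$\|x_{n_{j+1}}\|\le e^{-\eta\delta/2}\|x_{n_j}\|+o(1),\qquad\max_{n\in W_j}\|x_n\|\le\|x_{n_j}\|+o(1).$$
The first inequality gives $x_{n_j}\to0$, and the second then gives $x_n\to0$. □

**Remark 3.1.** Under (S), condition (C3) holds in each of the following cases:

(a) $a_n=o(b_n(1-b_n))$;

(b) $\liminf b_n>0$ and $\{|a_{n+1}-a_n|\}$ is negligible.

To see this, put $\Pi_k:=\prod_{l\in W,\,l\ge k}(1-b_l+b_l\zeta)$. Since $|1-b+b\zeta|^2=1-b(1-b)|1-\zeta|^2$, telescoping gives
$$\sum_{k\in W}b_k(1-b_k)|\Pi_{k+1}|\le2|1-\zeta|^{-2}.$$
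This proves (a). For (b), write $a_k=a_k(1-b_k)+a_kb_k$. The first part is covered by the same estimate. For the second, use $(1-\zeta)b_k\Pi_{k+1}=\Pi_{k+1}-\Pi_k$ and sum by parts.

**Remark 3.2.** Conditions (i)–(vii) of [6, Theorem 3.1] imply
$$b_n\to1,\quad\lambda_n\to0,\quad a_n=o(\lambda_n),\quad\gamma_n+\lambda_n^2+|\lambda_{n+1}-\lambda_n|=o(a_n),$$
as well as $\sum a_n=\infty$ and $\sum|a_{n+1}-a_n|<\infty$. Hence they imply (S) and (C1)–(C3) with $\theta=1$. So the convergence assertion of that theorem holds without the boundedness hypothesis, and with an error bound only near $x^*$.

The parameter conditions of [6, Theorem 3.2] also imply ours, by Remark 3.1(b). That theorem, however, imposes its error bound along the iterates rather than near $x^*$.

We next prove that each of (C1)–(C3) is necessary.

**Theorem 3.2.** *Let $\dim H\ge2$, and let the parameters satisfy (S). Suppose that Algorithm 3.1 converges strongly to $x^*$ for every instance of Problem 1.1 satisfying $(E_\theta)$, every contraction $f$ and every $x_0$. Then (C1)–(C3) hold.*

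*Proof.* Identify a plane in $H$ with $\mathbb C$. In each example, $T$ acts as the identity on the orthogonal complement, the mappings $A_1$ and $f$ are constant, and the iterates remain in the plane. Fix $\kappa>0$ with $\kappa a_n\le1/2$ for all $n$.

(I) *Condition (C1) holds, and $\{\gamma_n\}$ is negligible.*

Take $T=I$, $A_1=0$, $A_2x=\kappa x$, $f\equiv1$ and $x_0=1$. Then $x^*=0$ and
$$x_{n+1}=(1-\kappa a_n)\big(x_n+\gamma_n(1-x_n)\big)\in[0,1].$$
Since $x_{n+1}\ge(1-\kappa a_n)x_n$, convergence to zero forces (C1). For large $n$ we also have $\gamma_n/4\le x_{n+1}-x_n+\kappa a_nx_n$. Summing over windows shows that $\{\gamma_n\}$ is negligible.

(II) *Condition (C3) holds.*

Take $Tx=\zeta x$, $A_1=0$, $A_2x=\kappa(x-1)$, $f=0$ and $x_0=0$. Then $x^*=0$, condition $(E_\theta)$ holds, and
$$x_{n+1}=(1-b_n+b_n\zeta)x_n+\kappa a_n+O\big((a_n+\gamma_n)|x_n|\big).$$
The multipliers have modulus at most $1$. Iterating over a window and using $x_n\to0$ gives (C3).

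(III) *The sequence $\{b_n\lambda_n^{1+\theta}\}$ is negligible.*

Choose $c>0$ so small that $4c\,6^{1/\theta}\le1$ and that $\phi(t):=t-ct^{1/\theta}$ is nondecreasing on $[0,\pi]$. Define
$$T(\rho e^{\mathrm i\vartheta}):=\rho e^{\mathrm i\phi(|\vartheta|)},\qquad\rho\ge0,\ |\vartheta|\le\pi.$$
This mapping preserves moduli and does not increase angles, so it is nonexpansive. Its fixed points in the plane form the ray $[0,\infty)$. The angle between $x$ and $Tx$ is at least $c|\vartheta|^{1/\theta}$, so the error bound of order $\theta$ holds near $1$.

Take $A_1\equiv-\mathrm i$, $A_2x=\kappa(x-1)$, $f\equiv1$ and $x_0=1$. Then $\Omega=F$ and $x^*=1$. Write $x_n=s_n+\mathrm it_n$. We have $t_n\ge0$ and, by hypothesis, $s_n\to1$ and $t_n\to0$. Put $q_n:=t_n+\lambda_n$, and define real numbers $D_n,E_n$ by
$$T(s_n+\mathrm iq_n)=s_n+D_n+\mathrm i(q_n-E_n).$$
For large $n$,
$$D_n\ge0,\qquad0\le E_n\le q_n,\qquad E_n\le\psi(q_n),\quad\text{where }\psi(q):=2c(2q)^{1/\theta}.$$
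Preservation of the modulus gives $(2s_n+D_n)D_n=(2q_n-E_n)E_n$, and hence $3D_n\ge t_nE_n$.

Let $t_n':=t_n+b_n(\lambda_n-E_n)$. Since $x_n\to1$ and $\{\gamma_n\}$ is negligible, there is a negligible sequence $\{\varepsilon_n\}$ such that
$$|s_{n+1}-s_n-b_nD_n|+|t_{n+1}-t_n'|\le\varepsilon_n.$$
Therefore
$$(6s_{n+1}+t_{n+1}^2)-(6s_n+t_n^2)\ge2b_n\lambda_nt_n-C\varepsilon_n.$$
Summing over windows shows that $\{b_n\lambda_nt_n\}$ is negligible.

Put $\ell_n:=\lambda_n^\theta$. For large $n$ we have $\ell_n\ge\lambda_n$ and $\psi(3\ell_n)\le\lambda_n/2$. If $t_n\le2\ell_n$, it follows that $t_n'\ge t_n+b_n\lambda_n/2$. If $t_n\ge2\ell_n$, then $t_n'\ge2\ell_n$, because $q-\psi(q)$ is nondecreasing near zero. Thus $U_n:=\max\{2\ell_n-t_n,0\}$ satisfies
$$U_{n+1}\le U_n-\tfrac12b_n\lambda_n\mathbf 1_{\{t_n<\ell_n\}}+2|\ell_{n+1}-\ell_n|+\varepsilon_n.$$
By (S) and $U_n\to0$, the sequence $\{b_n\lambda_n\mathbf 1_{\{t_n<\ell_n\}}\}$ is negligible. The proof is completed by the inequality
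$$b_n\lambda_n^{1+\theta}\le b_n\lambda_nt_n+b_n\lambda_n\mathbf 1_{\{t_n<\ell_n\}},$$
valid for large $n$. □

**Remark 3.3.** Let $\beta_n=\gamma_n=0$, $\lambda_n=(n+1)^{-p}$ and $a_n=(n+1)^{-q}$, where $0<p<q$. For $\dim H\ge2$, the method converges on all problems satisfying $(E_\theta)$ exactly when
$$q\le1\quad\text{and}\quad q<(1+\theta)p.$$
For these $\lambda_n$ and $a_n$, the conditions of [6, Theorems 3.1 and 3.2], where $\theta=1$, also require $p+q<1$.

**Remark 3.4.** Let $\dim H\ge2$, $\theta=1$, $\beta_n=\gamma_n=0$, $\lambda_n=(n+1)^{-1/2}$ and $a_n=\mu_n(n+1)^{-3/4}$. The method converges on all problems satisfying $(E_1)$ if
$$\mu_n=2+\cos(2\pi\sqrt2\,n^2),$$
but it fails on some such problem if $\mu_n=2+\cos(2\pi\sqrt2\,n)$.

Indeed, consider the means $L^{-1}\sum_{n=m}^{m+L-1}\mu_n\zeta^n$. In the first case they tend to $0$ uniformly in $m$ for every $\zeta\ne1$, by Weyl's estimate for quadratic exponential sums. In the second case they tend uniformly to $1/2$ for $\zeta=e^{2\pi\mathrm i\sqrt2}$. Cutting windows into blocks of length $L$ shows that (C3) holds in the first case and fails in the second.

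**Remark 3.5.** The variation condition in (S) cannot simply be omitted from Theorem 3.1. Take $H=\mathbb R$, $T=-I$, $A_1\equiv1$, $A_2=I$, $\theta=1$, $\beta_n=\gamma_n=0$, and
$$a_n=(n+1)^{-3/4},\qquad\lambda_n=(2+(-1)^n)(n+1)^{-1/2}.$$
All the other hypotheses hold. If $x_n\to0$, then $x_{n+1}+x_n=\lambda_n+o(a_n)$. This forces $\sum_{n\in W}(-1)^n\lambda_n\to0$ as $W\to\infty$, which is false.

When the middle level is absent, no error bound is needed.

**Theorem 3.3.** *Let $\dim H\ge2$, $A_1=0$ and $a_n=o(b_n)$. Then Algorithm 3.1 converges strongly to $x^*$ for all $A_2,T$ satisfying (A2) and (A3), all contractions $f$ and all $x_0$ if and only if (C1) and (C3) hold and $\{\gamma_n\}$ is negligible.*

*Proof.* Necessity is given by steps (I) and (II) of the proof of Theorem 3.2, which do not use (S).

For sufficiency, note that the iterates do not depend on $\lambda_n$. We may therefore take $\lambda_n=\sup_{k\ge n}(a_k/b_k)^{1/2}$ for large $n$, and then (S) holds. For $A_1=0$, the results of Section 2 require neither $(E_\theta)$ nor $\sum h_n\lambda_n^\theta\to0$. The proof of Theorem 3.1 uses these two assumptions only through Section 2, so it applies unchanged. □

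**Corollary 3.1.** *For a sequence $\{a_n\}\subset(0,1)$, the following are equivalent.*

(a) *For every closed convex subset $D$ of a real Hilbert space, every nonexpansive $T:D\to D$ with a fixed point, and all $u,x_0\in D$, the iteration $x_{n+1}=a_nu+(1-a_n)Tx_n$ converges strongly to $P_{\mathrm{Fix}(T)}u$.*

(b) *The same holds when $D=\mathbb R^2$ and $T$ is any rotation about the origin, including the identity.*

(c) *$\sum a_n=\infty$, and $\sum_{n\in W}a_n\zeta^n\to0$ as $W\to\infty$ for every $\zeta\in\mathbb T\setminus\{1\}$.*

*Proof.* Clearly (a) implies (b).

Assume (b). The identity mapping gives $\prod(1-a_n)=0$, so $\sum a_n=\infty$. For $Tx=\zeta x$ with $\zeta\ne1$ and $u=1$, we have $x_n\to0$ and $x_{n+1}=\zeta x_n+a_n+o(a_n)$. Iteration over a window gives (c).

Assume (c). Singletons are windows, so $a_n\to0$. Enlarge the space if it has dimension less than two, and apply Theorem 3.3 to $TP_D$ with $A_2x=x-u$ and $\beta_n=\gamma_n=0$. This gives (a). □
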